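\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bC}{\mathbf C}
\newcommand{\bL}{\mathbf L}
\newcommand{\bF}{\mathbf F}
\newcommand{\bW}{\mathbf W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sM}{\mathsf M}
\newcommand{\fm}{\mathfrak m}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
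\newcommand{\hB}{\widehat B}

\title{Nash Error, Memory and Resonance in Linear-Quadratic-Gaussian Mean-Field Games of Stochastic Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang obtained an $O(N^{-1/2})$-Nash equilibrium for an $N$-agent linear-quadratic-Gaussian (LQG) game with delays and common noise. Their strategies have infinite-dimensional memory and presuppose a solution of the consistency system. We restrict each agent to an $r$-dimensional linear filter of its own noise and the common noise, and we let a deviating agent observe all noises. Whenever the consistency system is solvable, the Nash error can be made $O(N^{-1}+r^{-5})$.

Solvability can be destroyed by resonance, that is, by times at which the consistency operator is singular. Suppose that there are finitely many such times, of order at most $\nu$, that the noise coefficients are bounded, and that the equation for the mean is solvable. Then the same bound holds for $\nu<3$, even if no mean-field equilibrium exists. It holds with $r^{-5}$ replaced by $r^{-5}\log^6r$ for $\nu=3$, and by $r^{-5/(2\nu-5)}$ for $\nu>3$. Under nondegeneracy conditions the three rates are optimal, and each occurs in a scalar game. In the $r^{-5}$ regime, if the resonant times form a null set and exactly one lag is active, the least error is asymptotic to $\kappa/N+\Lambda/r^5$, and we identify both constants.
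\end{abstract}

\section{Introduction}

Mean-field game theory \cite{HCM,LL} supplies simple strategies for large populations of weakly coupled agents. One may ask how close these strategies are to an equilibrium, and also how simple they are. In linear-quadratic models without delay they are generated by finitely many differential equations. With delay they depend on a whole segment of the past, and the two questions have to be studied together.

Li and Wang \cite{LW} introduced an LQG game in which each agent is affected by its own delayed state and control and by the delayed average control of the others. Their main result \cite[Theorem 4.1]{LW} is that the strategies obtained from the Nash certainty equivalence (NCE) system form an $\epsilon$-Nash equilibrium against decentralized deviations, with $\epsilon=O(N^{-1/2})$. Approximate equilibria for systems with memory were later obtained by Huang and Li \cite{HL} for delay equations, by Abi Jaber, Neuman and Vo\ss{} \cite{ANV} for functional games, and by Liu and Firoozi \cite{LF} in Hilbert spaces. Fontana, Martini and Pham \cite{FMP} recently proved the rate $N^{-1/2}$ against centralized deviations for Volterra dynamics. For games without delay, Huang and Yang \cite{HY} proved the rate $1/N$, and Wang, Zhang, Fu and Liang \cite{WZFL} found exact equilibria within the decentralized class. Several of these models have features that \cite{LW} lacks. The approximate equilibria cited for systems with memory, however, all start from a mean-field equilibrium, and they put no limit on what an agent may store.

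We keep the model of \cite{LW} and study the least Nash error that $N$ agents can reach when each runs a linear filter of dimension $r$. Theorem \ref{main} gives the following.
\begin{itemize}
\item If the NCE system is solvable, the strategies of \cite{LW} are an exact equilibrium against decentralized deviations. Against centralized deviations their error is exactly $\kappa/(N-1)$. These are counterparts of \cite{WZFL,HY}, and they are the easy part of the theorem.
\item Under the same hypothesis, dimension $r$ suffices for error $O(N^{-1}+r^{-5})$. If the resonant times form a null set and exactly one lag is active, in the sense of Section 3, the least error is $(1+o(1))(\kappa/N+\Lambda/r^5)$. The constant $\Lambda$ solves a convex problem that allocates memory over time. The coefficients need only be measurable.
\item This law can outlive the mean-field equilibrium. With bounded noise coefficients and a solvable equation for the mean, it persists through finitely many resonances of order $\nu<3$. At a nondegenerate resonance of order $\nu\ge3$ the optimal rate changes, to $r^{-5}\log^6r$ for $\nu=3$ and to $r^{-5/(2\nu-5)}$ for $\nu>3$.
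\end{itemize}
The last effect is caused by the interaction, since the convex problem of a single agent has no resonance. It concerns cases not reached by \cite{LW}: Section 5 shows that the standing assumptions of that paper do not imply solvability of its NCE system.

Several of our tools are borrowed. Operator formulations of games with memory appear in \cite{HLW,ANV}. Glover, Lam and Partington \cite{GLP} showed that the smoothness of an impulse response determines the Hankel singular values and the rational approximation rates of time-invariant delay systems. The exponent $5$ has the same origin. The link between state dimension and Hankel rank is classical \cite{DV}, and our partition and perturbation arguments follow Birman and Solomyak \cite{BS}. Finite-dimensional approximation of a single controlled diffusion with delay is studied in \cite{FT}.

Section 2 states the problem. Section 3 derives the NCE system and defines resonance. Section 4 contains the main theorem and its proof, and Section 5 works out two scalar cases.

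\section{Problem formulation}

Fix $T,\delta,\theta>0$ and $N\ge2$. Let $W^0,W^1,\dots,W^N$ be independent vector Brownian motions, the last $N$ of equal dimension, and put $\bW^i=(W^i,W^0)$. Let $\mathcal F^i$ be the completed filtration of $\bW^i$, and $\mathcal F$ that of all the noises. Matrices carry the Frobenius norm. Coefficients are deterministic and are extended by zero outside $[0,T]$. We write $v^{(-i)}=\frac1{N-1}\sum_{j\ne i}v^j$. Constants $c,C$ never depend on $N$ or $r$.

Agent $i$ has state $x^i_t\in\R^n$ and control $u^i_t\in\R^{n'}$, with
\begin{equation}\label{state}
dx^i_t=\big[A_tx^i_t+\tA_tx^i_{t-\delta}+B_tu^i_t+\tB_tu^i_{t-\theta}+\hB_tu^{(-i)}_{t-\theta}\big]dt+\sigma_tdW^i_t+\sigma^0_tdW^0_t .
\end{equation}
The initial state and the square integrable histories of state and control are deterministic and common to all agents. The cost is
\[
\mathcal J^i(u)=\frac12\E\Big[\int_0^T\!\big(\langle R_tx^i_t,x^i_t\rangle+\langle\widetilde R_tx^i_{t-\delta},x^i_{t-\delta}\rangle+\langle N_tu^i_t,u^i_t\rangle+\langle\widetilde N_tu^i_{t-\theta},u^i_{t-\theta}\rangle\big)dt+\langle Mx^i_T,x^i_T\rangle\Big].
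\]
The assumptions of \cite{LW} are in force throughout.
\begin{description}
\item[(H1)] $A,\tA,B,\tB,\hB$ are bounded and measurable, and $\Sigma=(\sigma,\sigma^0)$ is square integrable.
\item[(H2)] The weights are symmetric, bounded and measurable. Moreover $M\ge0$, $Q_t:=R_t+\widetilde R_{t+\delta}\ge0$, and $G_t:=N_t+\widetilde N_{t+\theta}$ is uniformly positive definite on $[0,T]$.
\end{description}
Up to an additive constant, the running cost can be written with $\langle Q_tx^i_t,x^i_t\rangle+\langle G_tu^i_t,u^i_t\rangle$. We take $G_t^{1/2}u^i_t$ as the new control and change $B,\tB,\hB$ accordingly. This preserves all classes of strategies below, so \emph{from now on $G=\Id$}.

Let $\cU$ and $\cU_i$ be the square integrable controls that are progressive for $\mathcal F$ and for $\mathcal F^i$, respectively. The admissible class of \cite{LW} is $\cU_i$. A control in $\cU_i$ \emph{has memory $r$} if
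\begin{equation}\label{filter}
u^i_t=\varphi(t,Z_t),\qquad dZ_t=\alpha_tZ_t\,dt+\beta_t\,d\bW^i_t,\qquad Z_0=0\in\R^r,
\end{equation}
with deterministic $\alpha\in L^1$, $\beta\in L^2$ and a measurable, possibly nonlinear, function $\varphi$. These controls form the class $\cU_i^r$. We set $\cU_i^\infty=\cU_i$.

\medskip
\noindent\textbf{Problem (LD$_r$).} Choose $u^i\in\cU_i^r$, $1\le i\le N$, so that the largest gain from a unilateral deviation is as small as possible.

\section{The limiting control and the NCE system}

Let $\mathsf H=L^2(0,T;\R^{n'})$, with functions extended by zero, and let $P_s$ be multiplication by $1_{(s,T]}$. Operators act on matrix functions column by column. Let $x[b]$ solve $\dot x_t=A_tx_t+\tA_tx_{t-\delta}+b_t$ with zero initial data. Let $\Phi(\cdot,s)z$ be the solution of the homogeneous equation that vanishes before $s$ and equals $z$ at $s$. Given a path $x$, solve
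\[
-\dot y_t=A_t^\top y_t+\tA_{t+\delta}^\top y_{t+\delta}+Q_tx_t,\qquad y_T=Mx_T,\qquad y_t=0\quad(t>T),
\]
and put $(\mathbf Ax)_t=B_t^\top y_t+\tB_{t+\theta}^\top y_{t+\theta}$. Define
\[
\bQ v=v+\mathbf Ax[Bv+\tB v_{\cdot-\theta}],\quad \bC v=\mathbf Ax[\hB v_{\cdot-\theta}],\quad \bF_sz=\mathbf A\big(\Phi(\cdot,s)z\big),\quad \mathbf f=\mathbf Ax^\circ,
\]
where $x^\circ$ is the response of \eqref{state} to the initial data alone.

For $x'=x[Bv+\tB v_{\cdot-\theta}]$, integration by parts gives $\langle\mathbf Ax,v\rangle=\int_0^T\langle Qx,x'\rangle dt+\langle Mx_T,x'_T\rangle$. Hence $\bQ$ is self-adjoint, $\bQ\ge\Id$, and
\begin{equation}\label{incr}
\begin{gathered}
\mathcal J^i(u^i+v,u^{-i})-\mathcal J^i(u)=\E\langle\nabla^i,v\rangle+\tfrac12\E\langle\bQ v,v\rangle,\\
\nabla^i=\bQ u^i+\bC u^{(-i)}+\mathbf f+\int_0^T\bF_s\Sigma_s\,d\bW^i_s ,
\end{gathered}
\end{equation}
where $u^{-i}=(u^j)_{j\ne i}$. The operators $\bF_s$ are uniformly bounded. The map $b\mapsto x[b]$ is compact from $L^2$ to $C[0,T]$, so $\bQ-\Id$ and $\bC$ are compact. Therefore
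\[
\bQ_s=\Id+P_s(\bQ-\Id)P_s\ge\Id,\qquad \bL_s=\bQ_s+P_s\bC P_s
\]
are norm continuous in $s$.

By It\^o's representation theorem, the elements of $\cU$ are exactly the $\mathsf H$-valued variables
\begin{equation}\label{ito}
v=\E v+\sum_{j=0}^N\int_0^Tv_j(s)\,dW^j_s,\qquad v_j(s)=P_sv_j(s),
\end{equation}
with adapted square integrable integrands. For $\cU_i$, only $j=0,i$ occur and the integrands are $\mathcal F^i$-adapted.

A \emph{kernel} is a deterministic measurable matrix function $K(t,s)$ that vanishes unless $0\le s<t\le T$ and whose sections $K(s)=K(\cdot,s)$ are square integrable. Formulas for kernels are understood on this triangle. We put $\|K\|^2=\int_0^T\|K(s)\|^2ds$, which may be infinite.

\medskip
\noindent\textbf{Problem (LLD).} Given a square integrable $W^0$-adapted process $m$, minimize $\mathcal J^i$ over $\cU_i$ with $u^{(-i)}$ replaced by $m$ on $[0,T]$. The mean field $m$ is \emph{consistent} if the optimal control satisfies $\E[u^i\mid W^0]=m$.

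\begin{proposition}\label{nceprop}
A consistent mean field exists if and only if the NCE system
\begin{equation}\label{nce}
\bL_0\bar\mu+\mathbf f=0,\qquad \bQ_s\bar k(s)+P_s\bF_s\sigma_s=0,\qquad \bL_s\bar h(s)+P_s\bF_s\sigma^0_s=0\quad\text{for a.e. }s
\end{equation}
has a solution $\bar\mu\in\mathsf H$, $\bar K=(\bar k,\bar h)$ with $\|\bar K\|<\infty$. The corresponding optimal controls are
\begin{equation}\label{mf}
\bar u^i_t=\bar\mu_t+\int_0^t\bar K(t,s)\,d\bW^i_s .
\end{equation}
\end{proposition}

\begin{proof}
Write $m=\mu+\int h\,dW^0$ and $u^i=\mu^i+\int k^idW^i+\int h^idW^0$. By \eqref{incr} and \eqref{ito}, $u^i$ is optimal if and only if
\[
\bQ\mu^i+\bC\mu+\mathbf f=0,\qquad k^i=\bar k,\qquad \bQ_sh^i(s)+P_s\bC h(s)+P_s\bF_s\sigma_s^0=0 .
\]
In particular $h^i$ is $W^0$-adapted, so consistency means $\mu^i=\mu$ and $h^i=h$. This is \eqref{nce}, with $\bar h$ possibly random. Its expectation is a deterministic solution.
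\end{proof}

We say that the NCE system is \emph{solvable} in this case. The \emph{residual} of a kernel $K=(k,h)$ is
\[
\cR[K](s)=\big(\bQ_sk(s),\bL_sh(s)\big)+P_s\bF_s\Sigma_s .
\]
It is computed from a deterministic forward-backward system. For fixed $s$ and $t\in(s,T]$,
\begin{equation}\label{col}
\left\{
\begin{aligned}
\dot X_t&=A_tX_t+\tA_tX_{t-\delta}+B_tK_t+D_tK_{t-\theta},&X_s&=\Sigma_s,\\
-\dot Y_t&=A_t^\top Y_t+\tA^\top_{t+\delta}Y_{t+\delta}+Q_tX_t,&Y_T&=MX_T,\\
\cR[K]_t&=K_t+B_t^\top Y_t+\tB^\top_{t+\theta}Y_{t+\theta}.
\end{aligned}\right.
\end{equation}
Here $K_t=K(t,s)$, all functions vanish outside $[s,T]$, and $D$ equals $\tB$ on the columns of $k$ and $\tB+\hB$ on those of $h$. We regard $X,Y$ as kernels and write $Y(s,s)$ for the initial value. By Gronwall's inequality,
\begin{equation}\label{gauge}
\sup_t\big(|X(t,s)|+|Y(t,s)|\big)\le C\,\Theta(s),\qquad \Theta(s):=\|K(s)\|+|\Sigma_s| .
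\end{equation}

Call $s\in[0,T]$ \emph{resonant} if $\bL_s$ is not invertible. Let $\cZ$ be the set of resonant times, and $\zeta(s)=\operatorname{dist}(s,\cZ)$.
\begin{description}
\item[(H3)] One of the following holds.\\
(a) The NCE system is solvable. In this case we put $\nu=0$.\\
(b) The equation $\bL_0\bar\mu+\mathbf f=0$ has a solution, $\Sigma$ is bounded, $\cZ$ is finite and nonempty, and $\|\bL_s^{-1}\|\le C\zeta(s)^{-\nu}$ off $\cZ$ for some $\nu>0$.
\end{description}
Alternative (a) is what \cite{LW} needs in order to define its strategies. It holds if $\cZ$ is empty. Under (b), equation \eqref{nce} still determines a kernel $\bar K$, but $\|\bar K\|$ may be infinite.

Let $\bar Y$ be given by \eqref{col} for $K=\bar K$. The immediate response of the control to a shock at time $s$ is
\[
(k_s^\circ,h_s^\circ)=-B_s^\top\bar Y(s,s)-\tB_{s+\theta}^\top\bar Y(s+\theta,s).
\]
For $\ell>0$ define
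\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma_\ell(s)={}&1_{\{\ell=\theta\}}(B^\top Q)_{s+\theta}\big(\tB_{s+\theta}k^\circ_s,\ (\tB+\hB)_{s+\theta}h^\circ_s\big)\\
&+1_{\{\ell=\delta\}}(B^\top Q\tA)_{s+\delta}\Sigma_s+1_{\{\ell=\delta-\theta\}}(\tB^\top Q\tA)_{s+\delta}\Sigma_s .
\end{aligned}
\end{equation}
For smooth coefficients, this is the jump of $\partial_t^2\bar K$ across the line $t=s+\ell$. The lag $\ell$ is \emph{active} if $\Gamma_\ell$ is nonzero on a set of positive measure. If $\tA=0$ or $\delta=\theta$, only $\theta$ can be active. The following nondegeneracy condition is used only for the lower bound when $\nu\ge3$.
\begin{description}
\item[(H4)] $\tA,B,\tB,\hB,Q$ have right limits everywhere. There are $s_0\in\cZ$ and $c_0>0$ such that $|\Gamma_\theta(s)|\ge c_0(s-s_0)^{-\nu}$ a.e.\ in a right neighborhood of $s_0$.
\end{description}

\section{$\epsilon$-Nash equilibrium analysis}

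\begin{definition}
For $u\in\prod_i\cU_i$, the gains of agent $i$ from decentralized and centralized deviations are
\[
\cE^d_i(u)=\mathcal J^i(u)-\inf_{v\in\cU_i}\mathcal J^i(v,u^{-i}),\qquad
\cE^c_i(u)=\mathcal J^i(u)-\inf_{v\in\cU}\mathcal J^i(v,u^{-i}).
\]
Put $\cE^d=\max_i\cE_i^d$ and $\cE^c=\max_i\cE_i^c$. Their infima over $\prod_i\cU_i^r$ are denoted by $\epsilon^d(N,r)$ and $\epsilon^c(N,r)$.
\end{definition}

In this notation the theorem of \cite{LW} reads $\cE^d(\bar u)=O(N^{-1/2})$. To state ours, set
\[
\kappa[k]=\frac12\int_0^T\|\bQ_s^{-1/2}P_s\bC k(s)\|^2ds,\qquad \kappa=\kappa[\bar k],\qquad
\omega_\nu(r)=\begin{cases}r^{-5},&\nu<3,\\ r^{-5}\log^6r,&\nu=3,\\ r^{-5/(2\nu-5)},&\nu>3.\end{cases}
\]
For a matrix function $\Gamma$ supported in $[0,T-\ell]$, let $g(s)$ be the sum of the cube roots of the singular values of $\Gamma(s)$. With the convention $0/0=0$, define
\begin{equation}\label{Lambda}
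\Lambda_\ell(\Gamma)=\frac1{10\pi^6}\inf\Big\{\int\frac{g(s)^6}{\rho(s)^5}\,ds:\ \rho\ge0,\ \int_t^{t+\ell}\rho(s)\,ds\le1\text{ for all }t\Big\}.
\end{equation}
The infimum is convex, monotone and homogeneous of degree six in $g$. Taking $\rho=g/\|g\|_{L^1}$ shows that it is at most $\|g\|_{L^1}^6$. Hence its sixth root is Lipschitz in $g\in L^1$. By H\"older's inequality, it equals $\|g\|_{L^1}^6$ when $g$ is supported in an interval of length $\ell$. Under (H3) with $\nu<3$, the function $g$ belonging to $\Gamma_\ell$ is integrable, by \eqref{gauge}.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H2)}.
\begin{enumerate}
\item[(i)] For each $N\ge2$, a profile with $\cE^d=0$ exists if and only if the NCE system is solvable. In that case the strategies \eqref{mf} satisfy $\cE^d(\bar u)=0$ and $\cE^c(\bar u)=\kappa/(N-1)$.
\item[(ii)] Uniformly in $1\le r\le\infty$,
\[
\epsilon^c(N,r)=\big(1+O(N^{-1/2})\big)\Big(\frac\kappa{N-1}+\epsilon^d(N,r)\Big).
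\]
\end{enumerate}
Assume also \emph{(H3)}.
\begin{enumerate}
\item[(iii)] For each $r\ge2$ there is a rule \eqref{filter}, affine in $Z$ and independent of $N$, whose use by all agents gives $\cE^d\le C\omega_\nu(r)$ and $\cE^c\le C(N^{-1}+\omega_\nu(r))$ for every $N\ge2$.
\item[(iv)] Let $\nu<3$ and let $\cZ$ have measure zero. If some lag is active, then $\epsilon^d(N,r)\asymp r^{-5}$. If no lag other than $\ell$ is active, then $r^5\epsilon^d(N,r)\to\Lambda_\ell(\Gamma_\ell)$.
\item[(v)] If $\nu\ge3$ and \emph{(H4)} holds, then $\epsilon^d(N,r)\asymp\omega_\nu(r)$.
\end{enumerate}
Statements \emph{(iv)} and \emph{(v)} hold as $r\to\infty$, uniformly in $N\ge N_0:=2+2\|\bC\|$. In particular, in case \emph{(iv)} with exactly one active lag $\ell$,
\begin{equation}\label{law}
\epsilon^c(N,r)=(1+o(1))\Big(\frac\kappa N+\frac{\Lambda_\ell(\Gamma_\ell)}{r^5}\Big)\qquad\text{as }\min(N,r)\to\infty .
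\end{equation}
\end{theorem}

\begin{remark}
In case (iv) with an active lag, the least memory that gives $\epsilon^c\le(\kappa+1)/N$ is of order $N^{1/5}$. In case (v) it is of order $N^{1/5}\log^{6/5}N$ for $\nu=3$, and $N^{(2\nu-5)/5}$ for $\nu>3$. The lower bounds allow different rules for different agents, arbitrary gains and nonlinear $\varphi$. They do not cover nonlinear updates of $Z$, or filters fed with the actual state $x^i$, which is not $\mathcal F^i$-adapted in general. As in \cite{LW}, the other agents keep their control processes when one agent deviates.
\end{remark}

The proof uses six lemmas. The first two reduce the game to an approximation problem for kernels, and the other four solve that problem.

Let $\cG_r$ be the $L^2$ closure of the kernels $\phi(t)\psi(s)$, where $\phi,\psi$ are square integrable matrices with inner dimension $r$. Let $\cG_\infty$ consist of all square integrable kernels. By truncation, $\cG_r$ contains every square integrable kernel of this product form with merely measurable factors. On a rectangle contained in $\{s<t\}$, an element of $\cG_r$ defines an operator of rank at most $r$.

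Put $d_r(K)=\inf_{F\in\cG_r}\|K-F\|$. Multiplying $K$ by the indicator of a set of $s$ or of $t$ does not increase $d_r(K)$, and
\[
d_{r+r'}(K+K')\le d_r(K)+d_{r'}(K').
\]
Let $\Delta^+(K)$ and $\Delta^-(K)$ be the upper and lower limits of $r^{5/2}d_r(K)$. Splitting the rank in a fixed ratio and optimizing the ratio gives
\begin{equation}\label{pert}
\Delta^\pm(K+K')^{2/7}\le\Delta^\pm(K)^{2/7}+\Delta^+(K')^{2/7}.
\end{equation}

A profile is \emph{affine} if $u^i=\mu^i+\int K^i(s)\,d\bW^i_s$ with $\mu^i\in\mathsf H$ and square integrable kernels $K^i=(k^i,h^i)$. For such a profile put
\[
\cR^i(s)=\bQ_sK^i(s)+\big(0,P_s\bC h^{(-i)}(s)\big)+P_s\bF_s\Sigma_s .
\]

\begin{lemma}\label{gap}
For an affine profile,
\begin{align}
2\cE_i^d&=\|\bQ^{-1/2}(\bQ\mu^i+\bC\mu^{(-i)}+\mathbf f)\|^2+\int_0^T\|\bQ_s^{-1/2}\cR^i(s)\|^2ds,\label{gapd}\\
\cE_i^c&=\cE_i^d+\frac1{(N-1)^2}\sum_{j\ne i}\kappa[k^j].\label{gapc}
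\end{align}
Projecting a profile onto the Wiener chaoses of order at most one does not increase $\cE^d$ or $\cE^c$. The numbers $\epsilon^d(N,r)$ and $\epsilon^c(N,r)$ equal the infima over affine profiles with all $K^i\in\cG_r$.
\end{lemma}

\begin{proof}
Insert \eqref{ito} in \eqref{incr} and use It\^o's isometry. For an affine profile the integrands $\nabla^i_j(s)$ of $\nabla^i$ are deterministic. Pointwise minimization gives $\E v=-\bQ^{-1}\E\nabla^i$ and $v_j(s)=-\bQ_s^{-1}P_s\nabla^i_j(s)$ for each permitted $j$. The indices $j=i,0$ produce \eqref{gapd}. For the other indices $\nabla^i_j(s)=\bC k^j(s)/(N-1)$, which gives \eqref{gapc}.

These minimizers lie in the chaoses of order at most one. For such $v$, the right side of \eqref{incr} is the same for a profile and for its projection. This proves the second assertion.

In \eqref{filter}, $Z_t$ is an invertible linear function of $Z'_t=\int_0^t\psi(s)\,d\bW^i_s$ for some $\psi\in L^2$. A first-chaos variable orthogonal to $Z'_t$ is independent of it. So the projection of $u^i_t$ has the form $\E u^i_t+\phi(t)Z'_t$, and its kernel lies in $\cG_r$. Conversely, each product kernel with square integrable factors is realized by \eqref{filter} with $\alpha=0$. Since \eqref{gapd} and \eqref{gapc} are continuous in the kernels, the last assertion follows.
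\end{proof}

Let $\cO_\lambda=\{s\notin\cZ:\|\bL_s^{-1}\|\le\lambda\}$. Indicators such as $1_{\cO_\lambda}$ refer to the variable $s$.

\begin{lemma}\label{reduce}
\emph{(a)} For each $\gamma>0$ there is $p$ with the following property. If $\|K\|<\infty$ and $r>p$, some $F\in\cG_r$ satisfies
\[
\|\cR[F]\|\le\|\cR[K]\|+(1+\gamma)\,d_{r-p}(K).
\]
\emph{(b)} Let $N\ge N_0$, and consider an affine profile with all $K^i\in\cG_r$ and $\cE^d=\epsilon$. Then $K=\frac1N\sum_iK^i$ satisfies
\[
\|\cR[K]\|+\max_i\|K^i-K\|\le C\sqrt\epsilon .
\]
\emph{(c)} For each $\lambda,\gamma>0$ there is $p$ such that, in the setting of \emph{(b)},
\[
d_{r+p}(\bar K1_{\cO_\lambda})\le(1+\gamma)\sqrt{2\epsilon}.
\]
\end{lemma}

\begin{proof}
(a) Given $\gamma'>0$, choose an orthogonal projection $\Pi$ of finite rank $p$ with
\[
\|(\bQ-\Id)(\Id-\Pi)\|+\|\bC(\Id-\Pi)\|\le\gamma'.
\]
Let $\Pi_s$ be the orthogonal projection onto $P_s\Pi\mathsf H$. Take $F_0\in\cG_{r-p}$ and put $F(s)=F_0(s)-\Pi_s(F_0-K)(s)$. The correction lies in $\cG_p$, so $F\in\cG_r$. Moreover $\|F-K\|\le\|F_0-K\|$ and $\Pi(F-K)(s)=0$. Hence $\|\cR[F]-\cR[K]\|\le(1+\gamma')\|F_0-K\|$. Take $\gamma'<\gamma$ and $F_0$ nearly optimal, or $F_0=K$ if $d_{r-p}(K)=0$.

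(b) By \eqref{gapd}, $\|\cR^i\|^2\le2\|\bQ\|\epsilon$. The average of the $\cR^i$ is $\cR[K]$, and
\[
\cR^i-\cR[K]=\Big(\bQ_s(k^i-k),\ \Big(\bQ_s-\frac{P_s\bC}{N-1}\Big)(h^i-h)\Big).
\]
Both operators on the right are bounded below by $1/2$.

(c) For $s\notin\cZ$,
\begin{equation}\label{inv}
\|K(s)-\bar K(s)\|\le\max(1,\|\bL_s^{-1}\|)\,\|\cR[K](s)\| .
\end{equation}
With (b), this gives $\|(K^j-\bar K)1_{\cO_\lambda}\|\le C_\lambda\sqrt\epsilon$ for every $j$. On $\cO_\lambda$ we have
\[
\bar K=K^i-\bQ_s^{-1/2}\cR^i+\Xi,\qquad
\Xi=(\bQ_s^{1/2}-\Id)(K^i-\bar K)+\big(0,\bQ_s^{-1/2}P_s\bC(h^{(-i)}-\bar h)\big).
\]
The operators in $\Xi$ are compact and norm continuous in $s\in[0,T]$. So there is a projection $\Pi$ of finite rank $p$, depending only on $\lambda,\gamma$ and the coefficients, with $\|(\Id-\Pi)\Xi1_{\cO_\lambda}\|\le\gamma\sqrt{2\epsilon}$. The kernel $(K^i+P_s\Pi\Xi)1_{\cO_\lambda}$ lies in $\cG_{r+p}$, and $\|\bQ_s^{-1/2}\cR^i\|\le\sqrt{2\epsilon}$ by \eqref{gapd}.
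\end{proof}

We next isolate the part of a kernel that consumes memory. Put $(Vf)(t,s)=\int_0^tf(v,s)\,dv$ and $\chi_\ell(t,s)=1_{\{t>s+\ell\}}$. For real $\tau$, let $S_\tau f$ be the kernel $f(t-\tau,s)$, restricted to the triangle. Below, $a,a_0,a_1,\dots$ are bounded matrix functions of $t$, called multipliers, and $e$ is a matrix function of $s$, called the amplitude. We use three kinds of kernels:
\begin{itemize}
\item \emph{separable terms} $a(t)e(s)$;
\item \emph{echoes} $a_0Va_1\cdots Va_j\,\chi_\ell\,e$ of order $j\ge0$ and lag $\ell>0$;
\item \emph{smooth terms} $a_0Va_1\cdots a_{p-1}Vf$ of order $p\ge0$, where $f$ is a kernel.
\end{itemize}
The simplest echo of order two is $\sM_\ell[\Gamma](t,s)=\frac12(t-s-\ell)_+^2\,\Gamma(s)$.

Fix a kernel $K$, with $X,Y,\Theta$ as in \eqref{col} and \eqref{gauge}. Let $\cK_{j,p}$ consist of the finite sums of separable terms, echoes of order at least $j$, smooth terms of order $p$, and remainders $f'$, subject to
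\[
|e(s)|+\|f(s)\|\le C\Theta(s),\qquad \|f'(s)\|\le C\|\cR[K](s)\| .
\]

\begin{lemma}\label{expand}
For every $p$,
\begin{equation}\label{exp}
K-B^\top VQVE-1_{\{\delta>\theta\}}\,\tB^\top_{\cdot+\theta}VQ_{\cdot+\theta}V\tA_{\cdot+\theta}\,\chi_{\delta-\theta}\,\Sigma\ \in\ \cK_{3,p},
\end{equation}
where
\[
E(t,s)=\tA_t\Sigma_s\,\chi_\delta-D_t\big[B_{t-\theta}^\top Y(s,s)+\tB_t^\top Y(s+\theta,s)\big]\chi_\theta .
\]
The number of terms, their multipliers and lags, and the constants do not depend on $K$.
\end{lemma}

\begin{proof}
We treat the blocks $k$ and $h$ separately. Applying $V$ to a separable term gives two separable terms. So $V$ maps $\cK_{j,p}$ into $\cK_{j+1,p+1}$, and an expression of echo form with lag zero is a sum of separable terms. For $\tau>0$,
\begin{equation}\label{shift}
S_\tau(aVf)=a_{\cdot-\tau}VS_\tau f,\qquad
S_{-\tau}(aVf)=a_{\cdot+\tau}\big[(Vf)(s+\tau,s)+VS_{-\tau}f\big].
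\end{equation}
Thus $S_\tau$ adds $\tau$ to the lag of an echo and turns a separable term into an echo of order zero. Modulo separable terms, $S_{-\tau}$ replaces the lag $\ell$ by $(\ell-\tau)_+$. Neither shift changes the order of an echo or of a smooth term. It follows that multipliers and advances $S_{-\tau}$ preserve every $\cK_{j,p}$, and that delays $S_\tau$ preserve $\cK_{0,p}$.

System \eqref{col} reads
\begin{align*}
X&=\Sigma_s+V(AX+\tA S_\delta X+BK+DS_\theta K),\\
Y&=Y(s,s)-V\big(A^\top Y+S_{-\delta}(\tA^\top Y)+QX\big),\\
K&=\cR[K]-B^\top Y-S_{-\theta}(\tB^\top Y).
\end{align*}
By \eqref{gauge}, $X,Y,K\in\cK_{0,0}$. If they lie in $\cK_{0,p}$, these equations put them in $\cK_{1,p+1}$. So they lie in $\cK_{1,p}$ for every $p$, and both integrands lie in $\cK_{0,p}$. By \eqref{shift}, modulo $\cK_{1,p}$,
\[
S_\delta X\equiv\Sigma_s\chi_\delta,\qquad
S_\theta K\equiv-\big[B^\top_{t-\theta}Y(s,s)+\tB_t^\top Y(s+\theta,s)\big]\chi_\theta .
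\]
Hence $X-VE\in\cK_{2,p}$. The equation for $Y$ contains no delay. It gives first $Y\in\cK_{2,p}$ and then $Y+VQVE\in\cK_{3,p}$. Insert this in the equation for $K$, and apply \eqref{shift} to $S_{-\theta}(\tB^\top VQVE)$. Modulo separable terms, only lags larger than $\theta$ survive the advance. This proves \eqref{exp}. None of the operations used depends on $K$.
\end{proof}

For $0<\eta<\eta_1\le1$ put $\fm=\fm(\eta,\eta_1)=\int_\eta^{\eta_1}z^{-\nu/3}dz$.

\begin{lemma}\label{terms}
\emph{(a)} A smooth term of order $p$ satisfies $d_r\le Cr^{-p}\|f\|$.

\emph{(b)} Let $F$ be an echo of order $j$ and lag $\ell$ with $e\in L^2$. If $j\ge3$, then $\Delta^+(F)=0$. If $j=2$, then
\begin{equation}\label{multi}
\Delta^+(F)\le C\|a_0\|_{L^2}\|a_1\|_{L^1}\|a_2\|_{L^1}\|e\|_{L^2},
\end{equation}
and $\Delta^+(F-\sM_\ell[\Gamma])=0$ for $\Gamma(s)=(a_0a_1a_2)(s+\ell)\,e(s)$.

\emph{(c)} Let $U$ be one of the intervals $s_0\pm(\eta,\eta_1)$. Let $F$ be an echo of order $j\ge2$ and lag $\ell$ with $|e(s)|\le|s-s_0|^{-\nu}1_U(s)$. For $r\ge C\log(2/\eta)$,
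\[
d_r(F)\le C\,\eta_1^{\,j-2}\,r^{-5/2}\,\fm^3\prod_{i=0}^j\|a_i\|_{L^\infty(U+\ell)} ,
\]
where $C$ depends only on $j$, $\nu$ and the dimensions.
\end{lemma}

\begin{proof}
(a) Averaging its output over $q$ equal cells shows that $V$ is within $C/q$, in operator norm, of an operator of rank at most $Cq$. So $a_0V\cdots a_{p-1}V$ is within $Cq^{-p}$ of an operator of rank at most $Cq$.

For (b) and (c), partition the $s$-axis into $q$ intervals $I$. For $s\in I$, the echo vanishes when $t$ lies to the left of $I+\ell$. When $t$ lies to the right, split the iterated integral at the right endpoint of $I+\ell$. This writes the echo as a sum of $j+1$ products of a matrix function of $t$ and one of $s$. Therefore
\begin{equation}\label{squares}
d_{Cq}(F)^2\le\sum_I\iint_{(I+\ell)\times I}|F|^2\le\sum_I\|a_0\|^2_{L^2(I+\ell)}\prod_{i=1}^j\|a_i\|^2_{L^1(I+\ell)}\,\|e\|^2_{L^2(I)} .
\end{equation}

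(b) Equal cells give $d_r^2=O(r^{-2j-1})$, which settles $j\ge3$. For $j=2$, use at most $3q$ cells such that each $I+\ell$ carries at most the fraction $1/q$ of each of $\int|a_0|^2$, $\int|a_1|$ and $\int|a_2|$. This gives \eqref{multi}.

If the $a_i$ are step functions, $F$ and $\sM_\ell[\Gamma]$ agree on the squares of a fixed partition, so their difference lies in some $\cG_q$. In general, approximate the $a_i$ almost everywhere by uniformly bounded step functions. The corresponding functions $\Gamma$ converge in $L^2$. Now apply \eqref{multi} to the differences and use \eqref{pert}.

(c) Divide $U$ into $q$ cells of equal mass for the measure $|s-s_0|^{-\nu/3}ds$. Subdivide at the $O(\log(2/\eta))$ points where $|s-s_0|$ is a power of two. On each cell, $|I|\sup_I|s-s_0|^{-\nu/3}\le2^{\nu/3}\fm/q$. Its term in \eqref{squares} is at most $C\eta_1^{2j-4}(\fm/q)^6\prod_i\|a_i\|^2_{L^\infty(U+\ell)}$. Take $q$ proportional to $r$ and sum.
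\end{proof}

Apply Lemmas \ref{expand} and \ref{terms} to $\bar K$, whose residual is zero. Comparing \eqref{exp} with \eqref{Gamma}, we obtain
\begin{equation}\label{principal}
\Delta^+\Big(\bar K1_\cO-\sum_\ell\sM_\ell[\Gamma_\ell1_\cO]\Big)=0
\quad\text{and}\quad\Delta^+(\bar K1_\cO)<\infty
\qquad\text{whenever }\|\bar K1_\cO\|<\infty .
\end{equation}

\begin{lemma}\label{model}
If $\Gamma\in L^2(0,T-\ell)$, then $\Delta^+(\sM_\ell[\Gamma])^2=\Delta^-(\sM_\ell[\Gamma])^2=2\Lambda_\ell(\Gamma)$.
\end{lemma}

\begin{proof}
All three quantities are continuous in $\Gamma\in L^2$, by \eqref{pert}, \eqref{multi} and the remarks after \eqref{Lambda}. So we may assume that $\Gamma$ has a constant nonzero value $\Gamma^{(j)}$ on each of finitely many cells $I_j=((j-1)b,jb)\subset(0,T-\ell)$ and vanishes elsewhere. Here $b=\ell/q$ with $q$ an integer. The index $j$ runs over these cells only, and $g_j$ is the value of $g$ on $I_j$. Up to an element of a fixed $\cG_p$, the kernel $\sM_\ell[\Gamma]$ equals its restriction $F$ to the squares $I_{j+q}\times I_j$. The $j$th block of $F$ is $\Gamma^{(j)}\otimes V^3$ on an interval of length $b$.

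\emph{Step 1: singular values.} On such an interval, $V^3$ differs by an operator of finite rank from the periodic Fourier multiplier $(2\pi\mathrm il/b)^{-3}$, $l\in\mathbb Z\setminus\{0\}$. So the number of singular values of the $j$th block that exceed $\tau$ is asymptotic to $bg_j\tau^{-1/3}/\pi$ as $\tau\to0$. These numbers add over direct sums. By the Eckart--Young theorem, for any weights $w_j\ge0$, the squared Hilbert--Schmidt distance from $\bigoplus_jw_j^{1/2}\Gamma^{(j)}\otimes V^3$ to the operators of rank at most $r$ is
\begin{equation}\label{tail}
\frac{1+o(1)}{5\pi^6r^5}\Big(\sum_jbg_jw_j^{1/6}\Big)^6 .
\end{equation}

\emph{Step 2: allocation.} Let $\mathcal W_i=\{j:i-q<j\le i\}$. Averaging $\rho$ over the cells lowers the integral in \eqref{Lambda}. For such step functions, the constraint needs to be checked only at grid points. Hence
\[
10\pi^6\Lambda_\ell(\Gamma)=\min\Big\{\sum_j(bg_j)^6z_j^{-5}:\ z_j>0,\ \sum_{j\in\mathcal W_i}z_j\le1\text{ for all }i\Big\}.
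\]
Let $z$ be a minimizer. There are Lagrange multipliers $\lambda_i\ge0$, vanishing unless the $i$th constraint is tight, such that
\[
5(bg_j)^6z_j^{-6}=\bar\lambda_j:=\sum_{i:\,j\in\mathcal W_i}\lambda_i .
\]

\emph{Step 3: lower bound.} Let $w_i(s)=\lambda_i/\bar\lambda_j$ for $s\in I_j$ with $j\in\mathcal W_i$, and $w_i(s)=0$ otherwise. Then $\sum_iw_i\le1$. For $F'\in\cG_r$ it follows that
\[
\|F-F'\|^2\ge\sum_i\big\|1_{\{t>ib\}}\,(F-F')\,w_i(s)^{1/2}\big\|^2 .
\]
The $i$th term involves only the rectangle $\{s<ib<t\}$. There $F'$ has rank at most $r$, and $F$ contains all blocks with $j\in\mathcal W_i$. On $I_j$ we have $bg_jw_i^{1/6}=z_j(\lambda_i/5)^{1/6}$. By \eqref{tail}, the $i$th term is at least $(1+o(1))(\lambda_i/5)/(5\pi^6r^5)$. Finally,
\[
\frac15\sum_i\lambda_i=\frac15\sum_j\bar\lambda_jz_j=10\pi^6\Lambda_\ell(\Gamma).
\]
Thus $\Delta^-(F)^2\ge2\Lambda_\ell(\Gamma)$.

\emph{Step 4: upper bound.} Replace the $j$th block by its best approximation of rank $\lfloor rz_j\rfloor$. By \eqref{tail}, the total squared error is $(2\Lambda_\ell(\Gamma)+o(1))r^{-5}$. Both factors of each rank-one term of this block are supported in $((j-1)b,(j+q)b)$. Counted with multiplicity, these intervals cover each time at most $r'=\lfloor r(1+\max_jz_j)\rfloor$ times. A greedy assignment by left endpoints therefore splits the terms into $r'$ families, each with disjoint intervals.

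Number the terms $\phi_l(t)\psi_l(s)$ of one family from left to right. On $\{s<t\}$,
\[
\Big(\sum_l\tau^{l}\phi_l(t)\Big)\Big(\sum_l\tau^{-l}\psi_l(s)\Big)\longrightarrow\sum_l\phi_l(t)\psi_l(s)\qquad\text{in $L^2$ as }\tau\downarrow0 .
\]
So each family lies in $\cG_1$, and the whole approximation lies in $\cG_{r'}$. This gives
\[
\Delta^+(\sM_\ell[\Gamma])^2\le2\Lambda_\ell(\Gamma)\,(1+\max_jz_j)^5 .
\]
Subdividing the cells equally, and the $z_j$ with them, keeps $z$ optimal and makes $\max_jz_j$ arbitrarily small.
\end{proof}

Near a resonance, a small residual no longer forces $K$ to be close to $\bar K$ in $L^2$. The last lemma therefore applies the expansion to $K$ itself.

\begin{lemma}\label{reslow}
Assume \emph{(H3)} with $\nu\ge3$, and \emph{(H4)}. There is $c>0$ such that, for all large $r$ and all square integrable kernels $K$,
\[
\|\cR[K]\|^2+d_r(K)^2\ge c\,\omega_\nu(r).
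\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_\nu(r)$. We may assume $\|\cR[K]\|^2\le\omega$. We shall choose, in this order and independently of $K$, a small $c_1\le1$, a small $\eta_1<\theta$, a large $C_1$, and then $r$ large. Put
\[
\eta=C_1\omega,\qquad U=(s_0+\eta,s_0+\eta_1),\qquad \cO=\{s\in U:\|\cR[K](s)\|\le c_1\}.
\]
Then $\zeta(s)=s-s_0$ on $U$, $|U\setminus\cO|\le\omega/c_1^2$, and $\eta\ge r^{-6}$. By (H4), $U+\theta\subset(0,T)$.

\emph{Step 1: reduction to a model kernel.} On $\cO$, \eqref{inv} gives $\|K(s)-\bar K(s)\|\le Cc_1\zeta^{-\nu}$. Hence $\Theta\le C\zeta^{-\nu}$ and $\sup_t|Y-\bar Y|\le Cc_1\zeta^{-\nu}$ there. Multiply \eqref{exp}, with $p\ge6\nu+3$, by $1_\cO$. In the echoes of order two and lag $\theta$, replace each multiplier by its right limit at $s_0+\theta$. The resulting echoes add up to $\sM_\theta[\Gamma]$, where $\Gamma$ is supported in $\cO$. By (H4), for $c_1$ and $\eta_1$ small,
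\[
|\Gamma(s)|\ge\tfrac12c_0\,\zeta(s)^{-\nu}\qquad\text{a.e. on }\cO .
\]
Every other echo in the expansion has a small factor in Lemma \ref{terms}(c). Those created by the replacement have a multiplier that is small on $U+\theta$. The remaining ones of order two have the bounded amplitude $\Sigma$, and $|\Sigma|\le C\eta_1^\nu\zeta^{-\nu}$ on $U$. Those of higher order gain a factor $\eta_1$. The smooth terms contribute $C\eta^{-\nu}r^{-p}\le Cr^{-3}$. Therefore
\begin{equation}\label{step1}
d_{2r}(\sM_\theta[\Gamma])\le d_r(K)+C\|\cR[K]\|+\gamma(\eta_1)\,r^{-5/2}\fm^3+Cr^{-3},
\end{equation}
where $\gamma(\eta_1)\to0$ as $\eta_1\to0$.

\emph{Step 2: lower bound for the model kernel.} Divide $U$ into $q=16r$ cells of equal mass for $\zeta^{-\nu/3}ds$. Since $\fm\ge c\eta^{1-\nu/3}$, the mass of $U\setminus\cO$ is at most $c_1^{-2}\omega\eta^{-\nu/3}\le2^{-\nu/3}\fm/12$ when $C_1$ is large. So at least half of the cells have at most the fraction $2^{-\nu/3}/6$ of their mass outside $\cO$. On all but $O(\log r)$ cells, $\zeta$ varies by a factor of at most two. Hence at least $4r$ cells $I$ satisfy
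\[
|I\setminus\cO|\le|I|/6,\qquad |I|\inf_I\zeta^{-\nu/3}\ge2^{-\nu/3}\fm/q .
\]
Fix $\Psi\in C_c^\infty(0,1)$, positive on $[1/3,2/3]$, with $\|\Psi'''\|_{L^2}=1$. The functions $\psi_I(t)=|I|^{-1/2}\Psi'''((t-\theta-\inf I)/|I|)$ are orthonormal, and
\[
\int\psi_I(t)\,\sM_\theta[\Gamma](t,s)\,dt=-|I|^{5/2}\,\Psi\Big(\frac{s-\inf I}{|I|}\Big)\Gamma(s).
\]
The right sides have disjoint supports. For each of the $4r$ cells, the middle third meets $\cO$ in measure at least $|I|/6$. So some row of the right side has squared norm at least $c(\fm/q)^6$. On the rectangle $(U+\theta)\times U\subset\{s<t\}$, the operator $\sM_\theta[\Gamma]$ thus has at least $4r$ singular values above $c(\fm/q)^3$. Consequently
\[
d_{2r}(\sM_\theta[\Gamma])\ge c_2\,r^{-5/2}\fm^3,
\]
with $c_2$ independent of $\eta_1$.

Choose $\eta_1$ so that also $\gamma(\eta_1)\le c_2/2$. As $r\to\infty$, we have $\fm\sim5\log r$ if $\nu=3$, and $\fm\asymp\omega^{1-\nu/3}$ if $\nu>3$. In both cases $r^{-5}\fm^6\asymp\omega$, and \eqref{step1} proves the lemma.
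\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) For the profile \eqref{mf}, Lemma \ref{gap} gives $\cE^d=0$ and $\cE^c=\kappa/(N-1)$. Conversely, the projection of an exact equilibrium is an affine profile for which both terms of \eqref{gapd} vanish. Averaging over $i$ gives a square integrable solution of \eqref{nce}.

(ii) Take an affine profile with $\cE^d=\epsilon$. By \eqref{gapd} and $\bQ_s\ge\Id$, we have $\|k^j-\bar k\|^2\le2\epsilon$. So $|\kappa[k^j]^{1/2}-\kappa^{1/2}|\le\|\bC\|\sqrt\epsilon$, and \eqref{gapc} gives
\begin{equation}\label{cd}
\Big|\cE^c-\epsilon-\frac\kappa{N-1}\Big|\le\frac{2\|\bC\|\sqrt{\kappa\epsilon}+\|\bC\|^2\epsilon}{N-1}\le\frac C{\sqrt N}\Big(\epsilon+\frac\kappa{N-1}\Big).
\end{equation}
Now take infima, using Lemma \ref{gap}.

(iii) If all agents use the mean $\bar\mu$ and the same kernel $F$, then $2\cE^d\le\|\cR[F]\|^2$ for every $N$. An element of $\cG_r$ can be replaced by a product kernel at an arbitrarily small loss. By Lemma \ref{reduce}(a) and \eqref{cd}, it is enough to find, for large $r$, a kernel $K$ with $\|\cR[K]\|^2+d_{r-p}(K)^2\le C\omega_\nu(r)$. For bounded $r$ the zero kernel will do.

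Under (H3)(a), take $K=\bar K$ and use \eqref{principal}. Under (H3)(b), take $K=\bar K1_{\{\zeta\ge\eta\}}$, with $\eta=r^{-6}$ if $\nu\le3$ and $\eta=\omega_\nu(r)$ if $\nu>3$. Its residual is $P_s\bF_s\Sigma_s1_{\{\zeta<\eta\}}$, so $\|\cR[K]\|^2\le C\eta$. Fix a small $\eta_1$ and write
\[
K=\bar K1_{\{\zeta\ge\eta_1\}}+\bar K1_{\{\eta\le\zeta<\eta_1\}} .
\]
The first part is covered by \eqref{principal}. For the second, $\Theta\le C\zeta^{-\nu}$. Apply Lemma \ref{expand} with smooth terms of order at least $6\nu+3$, and then Lemma \ref{terms}(a) and (c). For each fixed $\gamma\in(0,1)$ this gives
\begin{equation}\label{near}
d_{\lfloor\gamma r\rfloor}\big(\bar K1_{\{\eta\le\zeta<\eta_1\}}\big)\le C(\gamma r)^{-5/2}\fm(\eta,\eta_1)^3+O(r^{-3}),
\end{equation}
with $C$ independent of $\eta_1$. The total squared error is at most $C\eta+Cr^{-5}(1+\fm^6)\le C\omega_\nu(r)$.

(iv) Suppose first that no lag other than $\ell$ is active, and write $\Lambda=\Lambda_\ell(\Gamma_\ell)$. By \eqref{pert}, \eqref{principal} and Lemma \ref{model},
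\begin{equation}\label{single}
\Delta^\pm(\bar K1_\cO)^2=2\Lambda_\ell(\Gamma_\ell1_\cO)\le2\Lambda\qquad\text{whenever }\|\bar K1_\cO\|<\infty .
\end{equation}
Under (H3)(a), the construction in (iii) then gives $\limsup r^5\epsilon^d\le\Lambda$, since the factor $1+\gamma$ in Lemma \ref{reduce}(a) is arbitrarily close to one. Under (H3)(b), we have $r^5\eta\to0$ and $\fm\le C\eta_1^{1-\nu/3}$. So \eqref{near} and \eqref{single} give
\[
\limsup_{r\to\infty}r^{5/2}d_{r-p}(K)\le(1-\gamma)^{-5/2}\sqrt{2\Lambda}+C\gamma^{-5/2}\eta_1^{3-\nu}.
\]
Letting $\eta_1\to0$ and then $\gamma\to0$ gives the same conclusion.

For any number of active lags, Lemma \ref{reduce}(c) gives
\begin{equation}\label{low}
\liminf_{r\to\infty}\ \inf_{N\ge N_0}r^5\epsilon^d(N,r)\ge\tfrac12\Delta^-(\bar K1_{\cO_\lambda})^2\qquad\text{for every }\lambda .
\end{equation}
Since $\cZ$ is null, the sets $\cO_\lambda$ increase to a set of full measure. With a single lag, \eqref{single} and the continuity of \eqref{Lambda} in $g\in L^1$ show that the right side tends to $\Lambda$.

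Now let $\ell$ be one of several active lags. Choose $\lambda$ and an interval $I$ with $\Gamma_\ell1_{I\cap\cO_\lambda}\ne0$, where $I$ is shorter than $\ell$ and than the distance from $\ell$ to the other active lags. Restrict \eqref{principal} to $(I+\ell)\times I$. There the other model kernels have finite rank, and the remaining one differs from $\sM_\ell[\Gamma_\ell1_{I\cap\cO_\lambda}]$ by an element of a fixed $\cG_p$. So the right side of \eqref{low} is at least $\Lambda_\ell(\Gamma_\ell1_{I\cap\cO_\lambda})>0$. The upper bound is (iii).

(v) By Lemma \ref{reduce}(b), an affine profile with kernels in $\cG_r$ and error $\epsilon$ yields a kernel $K$ with $\|\cR[K]\|^2+d_r(K)^2\le C\epsilon$. Lemma \ref{reslow} gives $\epsilon\ge c\omega_\nu(r)$. The upper bound is again (iii).

Finally, \eqref{law} follows from (ii) and (iv).
\end{proof}

\section{Special cases}

We check the hypotheses for the scalar game
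\[
dx^i_t=\big(u^i_t+b_tu^{(-i)}_{t-\theta}\big)dt+dW^i_t+dW^0_t,\qquad
\mathcal J^i=\frac12\E\int_0^T\big(|x^i_t|^2+|u^i_t|^2\big)dt,
\]
with zero initial data, $T>\theta$, and a continuous coupling $b$ that is not identically zero on $(\theta,T)$. Then (H1)--(H2) hold and $\mathbf f=0$, so $\bar\mu=0$ solves the equation for the mean. We have $\bar k(t,s)=-\sinh(T-t)/\cosh(T-s)$ and $(\bC v)''_t=-b_tv_{t-\theta}$. Hence $\kappa>0$.

Let $w$ solve, backward in time,
\[
w''_t=w_t+b_{t+\theta}w_{t+\theta},\qquad w_T=0,\qquad w'_T=-1 .
\]
Suppose $Y''_t=Y_t+b_tY_{t-\theta}+F_t$ on $(s,T)$, with $Y=0$ before $s$. Integration by parts gives
\begin{equation}\label{dual}
Y_T=w_sY'_s-w'_sY_s+\int_s^Tw_tF_t\,dt .
\end{equation}
By \eqref{col}, the equation $\bL_sv=f$ on $(s,T)$ means $v=f-Y$, where $F_t=-f_t-b_t(P_sf)_{t-\theta}$ and $Y'_s=Y_T=0$. The equation for $\bar h(s)$ corresponds to $F=0$, $Y'_s=-1$ and $Y_T=0$. So \eqref{dual} yields
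\begin{equation}\label{scalar}
\cZ=\{s:w'_s=0\},\qquad \|\bL_s^{-1}\|\le\frac C{|w'_s|},\qquad h_s^\circ=\frac{w_s}{w'_s},\qquad \Gamma_\theta(s)=\Big(0,\ \frac{b_{s+\theta}w_s}{w'_s}\Big).
\end{equation}

\medskip
\noindent\textbf{Case I: constant coupling $b\ne0$.} We show that \eqref{law} holds, with both constants positive, for every $b\ne0$, every $\theta>0$ and every $T>\theta$.

Put $y(\tau)=-w'_{T-\tau}$. Then $y''=y+b\,y(\cdot-\theta)$, with $y(0)=1$, $y'(0)=0$ and $y=0$ on the negative axis. Thus $y=\cosh$ on $[0,\theta]$. If $b\ge-1$, then $y''\ge0$ as long as $y$ increases, so $y$ has no zero.

Let $b<-1$. Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the successive positive zeros of $y$, if any. Suppose that $y$ has a strict sign on $(\tau_{j-1},\tau_j)$, say positive, and that $\tau_j>\tau_{j-1}+\theta$. This is true for $j=1$. Then $y''-y\le0$ on $[\tau_{j-1}+\theta,\tau_j+\theta]$, and variation of constants gives
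\[
y(\tau)\le y'(\tau_j)\sinh(\tau-\tau_j)
\]
on that interval. Taking $\tau<\tau_j$ shows that $y'(\tau_j)<0$. Taking $\tau>\tau_j$ then shows that $y<0$ on $(\tau_j,\tau_j+\theta]$. By induction, the zeros are simple and more than $\theta$ apart.

By \eqref{scalar}, either $\cZ$ is empty or (H3)(b) holds with $\nu=1$. The lag $\theta$ is active, so \eqref{law} applies. For $\theta<T\le2\theta$ its constant is explicit:
\[
\Lambda_\theta(\Gamma_\theta)=\frac{b^2}{10\pi^6}\Big(\int_\theta^T\Big|\frac1{y(\tau)}\int_0^\tau y(v)\,dv\Big|^{1/3}d\tau\Big)^6,\qquad
y(\tau)=\cosh\tau+\frac b2(\tau-\theta)_+\sinh(\tau-\theta).
\]

If $b<-2\cosh(2\theta)/(\theta\sinh\theta)$, then $y(2\theta)<0$ and $\tau_1<2\theta$. For every $T\ge\tau_1$, the function $h^\circ$ blows up like $1/(s-s_0)$ at $s_0=T-\tau_1$. By \eqref{gauge}, $\|\bar K\|=\infty$. On all these horizons the NCE system is not solvable, the strategies of \cite{LW} do not exist, and no exact decentralized equilibrium exists for any $N$. The law \eqref{law} holds nevertheless.

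\medskip
\noindent\textbf{Case II: a resonance of prescribed order.} Let $T=2\theta$, $\nu>1$ and $s_0\in(0,\theta)$. Choose $w\in C^2[0,T]$ with the following properties:
\begin{itemize}
\item $w_t=\sinh(T-t)$ on a neighborhood of $[\theta,T]$;
\item $w'<0$ except at $s_0$;
\item $w'_s=-|s-s_0|^\nu$ near $s_0$.
\end{itemize}
Then $w>0$ on $[0,T)$. Define
\[
b_{t+\theta}=\frac{w''_t-w_t}{w_{t+\theta}}\qquad(0\le t<\theta).
\]
This function vanishes near $T$, and we extend it continuously to $[0,T]$. By construction $w$ is the function in \eqref{dual}, and $b_{s_0+\theta}=-w_{s_0}/w_{s_0+\theta}\ne0$. By \eqref{scalar}, $\cZ=\{s_0\}$, and (H3)(b) and (H4) hold with the given $\nu$. Theorem \ref{main} gives
\[
\epsilon^c(N,r)\asymp\frac1N+\omega_\nu(r)\qquad\text{for large $N$ and $r$}.
\]
Thus the rate $r^{-5}\log^6r$, and every rate $r^{-\alpha}$ with $0<\alpha\le5$, is the optimal one for some scalar game with continuous coefficients.

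\end{document}
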